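# A Short Proof of the Sample Complexity of Learning with Many Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Almuallim and Dietterich showed that PAC-learning a Boolean concept with $p$ relevant features among $n$ takes $\Theta(\frac1\epsilon\ln\frac1\delta+\frac1\epsilon[2^p+p\ln n])$ examples, and that every algorithm with the MIN-FEATURES bias attains this bound. We give a short proof that uses no result from learning theory.

The lower bound has two steps. A single shattered set accounts for both $2^p$ and $p\ln n$. A single pairing of target concepts then yields all three terms under one distribution. The only probabilistic tools are the union bound and Markov's inequality. The shattered set also determines the VC-dimension of the class up to an additive $O(p)$.

## 1 Introduction

A tight bound on sample complexity is usually obtained in two stages: (i) count the hypotheses that a learner might return, and (ii) show that no learner can do much better than this count suggests. The first stage is often routine, and nearly all of the effort goes into the second.

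This is the case for the MIN-FEATURES bias of Almuallim and Dietterich [1], which favors consistent hypotheses that depend on few features. Their main theorem gives the sample complexity as

$$\Theta\left(\frac1\epsilon\ln\frac1\delta+\frac1\epsilon\left[2^p+p\ln n\right]\right)$$

when at most $p$ of the $n$ features are relevant. The upper bound holds for every algorithm with this bias, and the lower bound holds for every algorithm. For the lower bound, they build two shattered sets, one of them by repeatedly unfolding Boolean functions of auxiliary variables. They then invoke the general theorem of Ehrenfeucht et al. [4].

The unfolding can be avoided with known results. The simplest proof we can assemble from the literature combines four separate arguments:

1. A $p$-dimensional subcube is shattered, which gives $2^p$.
2. Disjunctions of at most $p$ features shatter $p\lfloor\log_2(n/p)\rfloor$ instances, by a construction of Littlestone [6].
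3. A distribution on two instances gives the term $\frac1\epsilon\ln\frac1\delta$, as shown by Blumer et al. [3].
4. A second distribution turns a shattered set of size $d$ into the term $d/\epsilon$ [4]. One bounds the number of instances seen, computes the expected error for a random target, and converts this expectation into a probability of failure.

This paper uses two arguments instead. The first (Theorem 2) does the work of items 3 and 4. It pairs each target with the one obtained by reversing the labels of *all* unseen instances of the shattered set. This bounds the probability of failure directly, so the expected error, its conversion and the extra distribution all disappear. The second (Lemma 1) does the work of items 1 and 2. It exhibits instances whose labels spell out the description of the concept: its truth table and the names of its relevant features.

The ingredients have clear precedents. The upper bound is the counting argument of Blumer et al. [2], applied as in [1]. Dividing the features into blocks and naming them in binary is Littlestone's idea [6]. Our change is to let the same $p$ features carry a truth table as well. The distribution with one heavy instance comes from [4]. Pairing targets that agree on the sample is a standard device [3, 9], usually applied to one unseen instance at a time. Reversing all of them at once may well be folklore, although recent lower bounds in related models still treat the two terms separately [5, 7].

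## 2 Preliminaries

An *instance* is an element of $\{0,1\}^n$, and $\mathbf 0$ is the instance in which every feature is $0$. A *concept* is a function $c:\{0,1\}^n\to\{0,1\}$. A feature is *relevant* to $c$ if changing that feature alone changes the value of $c$ on some instance. Every concept is a function of its relevant features.

Throughout, $1\le p\le n$, and $J_{n,p}$ is the class of concepts with at most $p$ relevant features. (For $p=0$, one example identifies the target.) In [1] this class is written $C_{n,s}$, with $s=n+2^p$. Any other $s$ between $n+2$ and $n+2^n$ gives the class with $p=\lfloor\log_2(s-n)\rfloor$, and this rounding changes the bounds by at most a factor of two.

For a distribution $D$ on instances, let $error_D(c,h)=\Pr_{X\sim D}[c(X)\ne h(X)]$. This quantity satisfies the triangle inequality. An algorithm receives $m$ independent draws from $D$, labeled by a target $c$, and returns a concept $h$. It *fails* if $error_D(c,h)>\epsilon$. It *learns* a class $C$ from $m$ examples if it fails with probability at most $\delta$, for every $c\in C$ and every $D$. The algorithm may be randomized, and $h$ need not belong to $C$.

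A class $C$ *shatters* a set $Z$ of instances if every labeling $\ell:Z\to\{0,1\}$ is the restriction of some $c_\ell\in C$. The largest size of such a set is $VCdim(C)$. If every $c_\ell$ can be chosen with $c_\ell(\mathbf 0)=0$, we say that $C$ shatters $Z$ *with anchor* $\mathbf 0$. This forces $\mathbf 0\notin Z$.

## 3 The MIN-FEATURES Bias

An algorithm *implements the MIN-FEATURES bias* if its hypothesis agrees with the sample and has the fewest relevant features among all concepts that do so. We need only one consequence of this definition. Since the target agrees with its own sample, the hypothesis lies in $J_{n,p}$ whenever the target does.

## 4 Sample Complexity Analysis

We start with the upper bound.

**Theorem 1** *Let $0<\epsilon,\delta<1$. Every algorithm that implements the MIN-FEATURES bias learns $J_{n,p}$ from $m$ examples, provided that*

$$m\ \ge\ \frac1\epsilon\left(\ln\frac1\delta+2^p\ln2+p\ln n\right).$$

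**Proof:** A member of $J_{n,p}$ is specified by $p$ features and a truth table, so $|J_{n,p}|\le\binom np2^{2^p}\le n^p2^{2^p}$. A fixed concept with error above $\epsilon$ agrees with the sample with probability at most $(1-\epsilon)^m\le e^{-\epsilon m}$. The algorithm returns a member of $J_{n,p}$ that agrees with the sample. By the union bound, it fails with probability at most $n^p2^{2^p}e^{-\epsilon m}\le\delta$. □

For the lower bound, we first show what a shattered set costs the learner.

**Theorem 2** *Let $0<\epsilon,\delta<\frac12$, and suppose that $C$ shatters a set $Z$ of $d\ge1$ instances with anchor $\mathbf 0$. If an algorithm learns $C$ from $m$ examples, then $\mu=4\epsilon m/(1-2\epsilon)$ satisfies*

$$\mu\ge\ln\frac1{2\delta}\qquad\text{and}\qquad\mu\ge\left(\tfrac12-\delta\right)d.$$

**Proof:** Put $\lambda=4\epsilon/(1+2\epsilon)<1$ and $t=(\frac12-\epsilon)d>0$. Let $D$ give probability $\lambda/d$ to each instance of $Z$ and probability $1-\lambda$ to $\mathbf 0$. Let $K$ be the number of the $m$ draws that land in $Z$.

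Fix the draws and the algorithm's random choices, and suppose that $K<t$. The set $W$ of instances of $Z$ that were not drawn has probability greater than $\lambda(1-t/d)=2\epsilon$. Pair each labeling $\ell$ of $Z$ with the labeling $\ell'$ that differs from it exactly on $W$. The targets $c_\ell$ and $c_{\ell'}$ produce the same sample, and hence the same hypothesis. Since $error_D(c_\ell,c_{\ell'})>2\epsilon$, this hypothesis fails for at least one of them.

Thus, whenever $K<t$, the algorithm fails for at least half of the targets $c_\ell$. The expected fraction of targets for which it fails is at most $\delta$, so

$$2\delta\ \ge\ \Pr[K<t].\tag{1}$$

Both conclusions follow from (1). For the first,

$$\Pr[K<t]\ \ge\ \Pr[K=0]=(1-\lambda)^m=\left(1+\frac{4\epsilon}{1-2\epsilon}\right)^{-m}\ge\ e^{-\mu}.$$

For the second, $E[K]=\lambda m\le4\epsilon m$, so Markov's inequality gives

$$\Pr[K<t]\ \ge\ 1-\frac{4\epsilon m}{t}\ =\ 1-\frac{2\mu}{d}.\qquad\square$$

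It remains to find a large shattered set.

**Lemma 1** *Let $k=\lfloor\log_2(n/p+1)\rfloor$, so that $k\ge1$. The class $J_{n,p}$ shatters, with anchor $\mathbf 0$, a set of size*

$$d=(2^p-1)+p(k-1)\ \ge\ \tfrac14\left(2^p+p\log_2n\right).$$

**Proof:** Since $p(2^k-1)\le n$, we can form $p$ disjoint blocks of $2^k-1$ features. Name the features of block $i$ as $x_{i,a}$, where $a$ ranges over the nonzero strings in $\{0,1\}^k$. We use two kinds of instances, in which every feature not mentioned is $0$:

- For each $y\in\{0,1\}^p$ with at least two ones, the instance $Y_y$ sets all features of block $i$ to $y_i$, for every $i$.
- For each $1\le i\le p$ and $1\le j\le k$, the instance $X_{i,j}$ sets each feature $x_{i,a}$ of block $i$ to $a_j$, the $j$-th bit of its name.

This lists $(2^p-p-1)+pk=d$ instances. Given labels $\ell$ for them, we choose one feature $z_i$ from each block and a function $g:\{0,1\}^p\to\{0,1\}$. Write $e_i$ for the $i$-th unit vector.

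Set $g(0,\dots,0)=0$, and set $g(y)=\ell(Y_y)$ when $y$ has at least two ones. For each $i$, read the labels of $X_{i,1},\dots,X_{i,k}$ as a string $a$. If $a\neq0$, take $z_i=x_{i,a}$ and $g(e_i)=1$. If $a=0$, take any $z_i$ in block $i$ and $g(e_i)=0$.

The concept $g(z)$, where $z=(z_1,\dots,z_p)$, lies in $J_{n,p}$ and is $0$ at $\mathbf 0$. On $Y_y$ we have $z=y$, so the label is correct. On $X_{i,j}$ we have $z=0$ or $z=e_i$. If $a\ne0$, then $z=e_i$ exactly when $a_j=1$. If $a=0$, then $g$ vanishes at both points. In either case $g(z)=a_j=\ell(X_{i,j})$. Every labeling is therefore realized, which also shows that the listed instances are distinct.

For the inequality, note that $n<p2^{k+1}\le2^{p+k}$. Hence

$$2^p+p\log_2n\ \le\ 2^p+p(p+1)+p(k-1)\ \le\ 4d,$$

because $2^p$ and $p(p+1)=2\left[\binom p1+\binom p2\right]$ are each at most $2(2^p-1)$. □

**Example:** Take $n=6$ and $p=2$, so that $k=2$ and $d=5$. The table shows the five instances and one labeling.

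| | $x_{1,10}$ | $x_{1,01}$ | $x_{1,11}$ | $x_{2,10}$ | $x_{2,01}$ | $x_{2,11}$ | $\ell$ |
|---|---|---|---|---|---|---|---|
| $X_{1,1}$ | 1 | 0 | 1 | 0 | 0 | 0 | 0 |
| $X_{1,2}$ | 0 | 1 | 1 | 0 | 0 | 0 | 1 |
| $X_{2,1}$ | 0 | 0 | 0 | 1 | 0 | 1 | 1 |
| $X_{2,2}$ | 0 | 0 | 0 | 0 | 1 | 1 | 1 |
| $Y_{11}$ | 1 | 1 | 1 | 1 | 1 | 1 | 0 |

Read downward, the labels give the names $01$ and $11$, followed by the table entry $g(1,1)=0$. The resulting concept is the exclusive-or of $x_{1,01}$ and $x_{2,11}$. □

The two steps now combine to give the lower bound.

**Theorem 3** *Let $0<\epsilon,\delta<\frac12$. If an algorithm learns $J_{n,p}$ from $m$ examples, then*

$$m\ \ge\ \frac{(1-2\epsilon)(1-2\delta)}{44}\cdot\frac1\epsilon\left(\ln\frac1\delta+2^p+p\ln n\right).$$

**Proof:** Apply Theorem 2 to the set of Lemma 1. Since $\ln2\le d$ and $\ln n\le\log_2n$,

$$\ln\frac1\delta+2^p+p\ln n\ \le\ \ln\frac1{2\delta}+5d\ \le\ \mu+\frac{10\mu}{1-2\delta}\ \le\ \frac{11\mu}{1-2\delta}.$$

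Now substitute $\mu=4\epsilon m/(1-2\epsilon)$. □

Theorems 1 and 3 prove the theorem of [1] for all $1\le p\le n$. They match up to an absolute constant whenever $\epsilon$ and $\delta$ are at most a fixed number below $\frac12$.

This includes the full range established in [1]. That paper quotes the bound of [4] in asymptotic form with $0<\epsilon,\delta<1$, but the bound is proved in [4] for $\epsilon\le\frac18$ and $\delta\le\frac1{100}$. Some restriction is necessary:

- For fixed $\epsilon>\frac12$ and fixed $\delta$, always predicting the majority label of the sample succeeds with a sample size independent of $n$ and $p$.
- For $\delta=\frac12$ and $n=p=1$, one example and one coin toss suffice for every $\epsilon$.

The construction gives one further result, which is not needed above. Salmon, Strelchuk and Gur [8] record the following upper bound on the VC-dimension and remark that the exact value is unknown. Lemma 1 matches their bound up to an additive $O(p)$.

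**Corollary 1** *For $1\le p\le n$,*

$$2^p+p\log_2\frac np-3p\ \le\ VCdim(J_{n,p})\ \le\ 2^p+p\log_2\frac{en}p.$$

**Proof:** The left side follows from Lemma 1, using $k>\log_2(n/p)-1$ and $p\ge1$. For the right side, $2^{VCdim(J_{n,p})}\le|J_{n,p}|\le\binom np2^{2^p}\le(en/p)^p\,2^{2^p}$. □

## 5 Summary and Conclusion

We have derived the sample complexity of the MIN-FEATURES bias from first principles. Theorem 1 charges the learner on the order of $1/\epsilon$ examples for each bit in the description of the target. Lemma 1 shows that all but $O(p)$ of these bits can be presented as freely chosen labels. Inequality (1) shows that the learner must pay for those labels, and it supplies the confidence term as well.

Two questions are left unanswered here:

- What is the exact value of $VCdim(J_{n,p})$? Corollary 1 confines it to an interval of length less than $5p$.
- As $\epsilon\to0$, does some algorithm with the MIN-FEATURES bias attain the best possible leading constant in the sample size?
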